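# Information Limits of Inverter Frequency Control in Low-inertia Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverters must infer the grid frequency from noisy measurements before they can support it. We study the best performance that any causal controller can achieve under this constraint. The network may be heterogeneous, with nonlinear line flows and turbine deadbands. We assume white measurement noise and an inverter of unrestricted power at every bus. For disturbances with an arbitrary finite-energy law, and any partition of the buses into areas that do not communicate, the least frequency variance, weighted by sensor precision, equals twice a sum of open-loop mutual informations, up to an explicit error. The relative error is small when the information rate per bus is large compared with the electromechanical frequency. In that regime, one local controller that knows neither the topology nor the disturbance law is nearly optimal in the long run for all stationary disturbances. We then combine noise with large contingencies of size $U$ on a fixed horizon. The least cost of a contingency of uniformly random time and size is asymptotically $4\ln U$. The least root-mean-square bus Nadir compatible with bounded ambient variance is asymptotically $(4\eta^2U\ln U/m)^{1/3}$, where $\eta$ is the noise intensity and $m$ the inertia. On linear networks, linear controllers incur at least order $\sqrt U$ and $U$, respectively.

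## I. Introduction

As converters replace synchronous machines, frequency support comes to depend on measurement. A converter can react much faster than a turbine, but a faster reaction also injects more sensor noise into the grid. Jiang, Pates, and Mallada [1] used this tension to question whether converters should imitate generators. Under a proportionality assumption, they compared droop control, virtual inertia, and a dynamic droop law (iDroop), and derived separate iDroop tunings for white noise and for steps. Their analysis leaves open how well an arbitrary controller can do, and what happens when steps and noise occur together. The second question matters because measured grid fluctuations are far from Gaussian [2].

Known limits for power networks concern particular integral controllers [3], linear lossless models [4], or deterministic recovery [5]. More generally, Duncan's theorem identifies causal estimation error with mutual information [6]–[8], and has been used to derive limits for a single feedback loop [9]. For a centrally controlled linear network, our variance formula follows directly from that theorem.

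The difficulty lies in decentralization and nonlinearity. Inverters can signal to each other through the grid, as in Witsenhausen's problem [10], so what each one learns depends on the laws of all the others. The closest approximation results that we know treat scalar linear-Gaussian teams [11], networked linear-quadratic regulators [12], or weakly interacting diffusions with convex costs and observed states [13].

This paper shows that the coupling between areas, including any signaling, is equivalent to a bounded amount of information. With an unrestricted inverter at each bus, we obtain the following.

- The optimal weighted variance is twice an open-loop mutual information, up to an explicit error, for every disturbance law and every partition into areas (Theorem 1).
- For independent disturbances with a white component, communication becomes worthless as inertia vanishes (Corollary 1). On linear planar networks with bounded degree and parameters, areas of bounded size suffice for independent disturbances, up to a small error per bus (Corollary 2).
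- For stationary disturbances, a single local controller achieves the long-run decentralized optimum up to the same type of error (Theorem 2).
- For large contingencies on a fixed horizon, we find the optimal variance and root-mean-square Nadir with sharp constants, and show that linear control of a linear network misses both orders of growth (Theorems 3–5).

Section II presents the model and metrics. Section III proves the general results. Section IV derives the limits under contingencies, Section V attains the Nadir limit, and Section VI concludes.

## II. Preliminaries

### A. Power System Model

The network has buses $i\in\mathcal V=\{1,\dots,n\}$ and starts at equilibrium. On $[0,T]$,

$$
\begin{aligned}
m_i\omega_i(t)&=\int_0^t(-d_i\omega_i+q_{\mathrm t,i}-p_{\mathrm e,i})\,d\tau+P_i(t)+Q_i(t),\\
\dot\theta_i&=\omega_i,\qquad p_{\mathrm e,i}=\sum_{j\ne i}\psi_{ij}(\theta_i-\theta_j),\qquad
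\tau_i\dot q_{\mathrm t,i}=\varphi_i(\omega_i)-q_{\mathrm t,i},\\
y_i(t)&=\int_0^t\omega_i\,d\tau+\eta_iW_i(t).
\end{aligned}\tag{1}
$$

Here $m_i,d_i,\tau_i,\eta_i>0$. The signals $P_i$ and $Q_i$ are the cumulative energies injected by the disturbance and the inverter. The process $W$ is a standard Brownian motion, so $y_i$ is the integral of a frequency measurement with white noise.

The functions $\psi_{ij}$ and $\varphi_i$ vanish at zero and are Lipschitz with constants $b_{ij}=b_{ji}\ge0$ and $r_{\mathrm t,i}^{-1}\ge0$. This covers lossy sinusoidal flows, deadbands, and saturation. The network is *linear* if $\psi_{ij}(z)=b_{ij}z$ and $\varphi_i(z)=-r_{\mathrm t,i}^{-1}z$.

For signals on any set of buses, we write

$$\langle z,z'\rangle=\sum_i\eta_i^{-2}\int_0^Tz_iz_i'\,dt,\qquad \|z\|^2=\langle z,z\rangle,$$

and denote the running integral by $\int z$.

**Assumption 1 (Disturbances).** *The process $P$ is measurable, independent of $W$, and satisfies $\mathbb E\|P\|^2<\infty$.*

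Let $\mathcal A$ be a partition of $\mathcal V$ into areas. An *$\mathcal A$-controller* chooses each $Q_a$, $a\in\mathcal A$, as a causal measurable functional of $y_a$ and of a common random seed $\xi$ independent of $(P,W)$. The closed loop must have a solution with $\|\omega\|<\infty$ almost surely, in a filtration for which $W$ is Brownian and $(P,\xi)$ is measurable at time zero. Singleton areas give decentralized control, and a single area gives centralized control.

On a linear network, a controller is *linear* if $Q$ is linear in $y$ and, for every $P$, the resulting $\omega$ is a bounded linear operator applied to $P$ plus a Wiener integral of $W$. Droop, iDroop, and filtered virtual inertia are examples.

**Remark 1 (Model assumptions).** As in [1], voltage magnitudes are constant and inverter power is unrestricted. We impose no proportionality. We also impose no steady-state effort share and claim no bound on angle drift. The finite-horizon results describe the interval before the inverters hand over to slower controls. The lower bounds remain valid under any additional constraint on the controller.

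### B. Performance Metrics

*1) Frequency variance:* We use $J=\mathbb E\|\omega\|^2$. Its infimum over $\mathcal A$-controllers is $J^\star(\mathcal A)$, with extreme cases $J^\star_{\rm dec}$ and $J^\star_{\rm cen}$. Under the noise model of [1], $\eta_i^{-2}$ is proportional to the bus rating. Thus $J$ is a rating-weighted, time-integrated version of the variance studied there.

*2) Nadir:* Let $W_{\mathrm p}$ be a standard Brownian motion independent of $W$, let $\sigma_i\ge0$, and take

$$P_i(t)=\sigma_iW_{\mathrm p,i}(t)+u_i(t-t_0)_+ .\tag{2}$$

The *ambient variance* $J_0$ is the value of $J$ at $u=0$. The root-mean-square (rms) Nadir at bus $j$ is

$$N_j(U)=\sup\big\{(\mathbb E\,\omega_j(t)^2)^{1/2}:\ t,t_0\in[0,T],\ \max_i|u_i|\le U\big\}.$$

The controller may depend on $U$, but not on $u$ or $t_0$.

### C. Information Measures

For a random signal $z$ independent of $W$ with $\mathbb E\|z\|^2<\infty$, let $I(z)$ be the mutual information, in nats, between $z$ and $\int z+\eta W$. For a path $r$ and a prior law $\Pi$ on signals, put

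$$L_r(z)=\exp\big(\langle z,dr\rangle-\tfrac12\|z\|^2\big),\qquad Z_\Pi(r)=\int L_r(z)\,\Pi(dz),$$

where $\langle z,dr\rangle=\sum_i\eta_i^{-2}\int_0^T z_i\,dr_i$. For piecewise $C^1$ signals, integration by parts defines this for every continuous $r$. The function $\ln Z_\Pi$ is convex, and

$$L_r(z+z')=L_r(z)\,L_{r-\int z}(z').\tag{3}$$

We use the following standard facts [6], [14, Chs. 7, 16], [15].

- **(F1)** The least value of $\mathbb E\|z-\hat z\|^2$ over causal estimators based on $\int z+\eta W$ is $2I(z)$.
- **(F2)** If $\hat z$ is the causal posterior mean under $\Pi$, then $\ln Z_\Pi(r)=\langle\hat z,dr\rangle-\frac12\|\hat z\|^2$ for Wiener-almost every $r$.
- **(F3)** A standard Brownian motion plus an adapted drift $h$ has relative entropy at most $\frac12\mathbb E\int_0^T|h|^2dt$ with respect to Wiener measure.
- **(F4)** For centered Gaussian $z$ with covariance eigenvalues $\lambda_k$, we have $I(z)=\frac12\sum_k\ln(1+\lambda_k)=-\ln\mathbb E e^{-\|z\|^2/2}$.

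The chain rule also gives $I(z)\le I(z+z')\le I(z)+I(z')$ for independent $z,z'$.

## III. Results

### A. Splitting the Network

We write (1) as a linear nominal model driven by a coupling power $f$, which acts on a set $\partial$ of buses. Two choices will be used.

- *Bus splitting.* The nominal model is $m_i\dot\omega_i=-d_i\omega_i$, with $f=q_{\rm t}-p_{\rm e}$ and $\partial=\mathcal V$. This applies to every network and every $\mathcal A$.
- *Block splitting.* For a linear network, partition the buses into blocks, each contained in an area. The nominal model omits the lines between blocks. Then $f$ is the power received over those lines and $\partial$ is the set of their endpoints.

Let $H$ map injected energy to frequency in the nominal model, and put $\Gamma f=H\int f$. The operator $H$ is causal, block diagonal over areas, and has a causal inverse. We have

$$\omega=x+v+\Gamma f,\qquad x=HP,\qquad v=HQ.\tag{4}$$

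The signal $x$ does not depend on the controller. Our aim is to compare $J^\star(\mathcal A)$ with

$$\mathcal I(\mathcal A)=2\sum_{a\in\mathcal A}I(x_a).$$

Define the electromechanical frequency $\Omega=\|K\|_2^{1/2}$, assumed positive, where

$$K_{ii}=\frac1{m_i}\Big(\sum_{j\ne i}b_{ij}+\frac{r_{\mathrm t,i}^{-1}}{\tau_i}\Big),\qquad K_{ij}=\frac{b_{ij}\eta_j}{m_i\eta_i}\quad(j\ne i).$$

Fix $\beta>\Omega$ and set $\varepsilon=(\Omega/\beta)^4$. Let $B_i$, $i\in\partial$, be auxiliary independent Brownian motions with variance $s_i^2t$, where $s_i=m_i\eta_i\beta^2$. They serve as a statistical model of the coupling. Define

$$|f|_\beta^2=\sum_{i\in\partial}s_i^{-2}\int_0^T\dot f_i^2\,dt,\qquad \Delta_a=2I(\Gamma B_a),\qquad \Delta=\sum_a\Delta_a .$$

Thus $|\cdot|_\beta$ is the Cameron–Martin norm of $B$.

**Lemma 1 (Size of the coupling).** *Along every trajectory, $f(0)=0$ and $|f|_\beta^2\le\varepsilon\|\omega\|^2$. Moreover,*

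$$\Delta\le\sqrt2\,n\beta T\quad\text{(bus splitting)},\qquad \Delta\le2|\partial|\,T(\beta^4/\gamma)^{1/3}\quad\text{(block splitting)},$$

*where $\gamma=\min_i d_i\eta_i^2/\max_i m_i\eta_i^2$.*

*Proof.* The derivative of a line flow is at most $b_{ij}|\omega_i-\omega_j|$ in magnitude. The map from $\varphi_i(\omega_i)$ to $\dot q_{\mathrm t,i}$ has $\mathcal L_2$ gain at most $1/\tau_i$. Hence

$$\frac{\|\dot f_i\|_{\mathcal L_2}}{m_i\eta_i}\le\sum_jK_{ij}\frac{\|\omega_j\|_{\mathcal L_2}}{\eta_j},$$

which proves the first claim.

For the bus splitting, estimate $\Gamma B_i$ with the filter $(\sqrt2\beta s+\beta^2)/(s^2+\sqrt2\beta s+\beta^2)$. At every time, the error variance divided by $\eta_i^2$ is at most

$$\frac1{2\pi}\int_{\mathbb R}\frac{2\beta^4+2\beta^2\lambda^2}{\lambda^4+\beta^4}\,d\lambda=\sqrt2\beta .$$

Now apply (F1).

For the block splitting, let $h_j$ be the nominal response to a unit power impulse at bus $j$. The nominal model is passive and the impulse supplies energy $1/(2m_j)$. Therefore $\sum_id_i\int_0^\infty h_{j,i}^2\,dt\le1/(2m_j)$, and so $2s_j^2\|h_j\|^2\le\beta^4/\gamma$.

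Add observations of $\alpha B_j/s_j$ in independent unit white noise, which can only increase the information. A first-order filter with pole $-\alpha$ estimates $B_j$ from this observation with error $e_j$ satisfying $de_j=-\alpha e_jdt+\sqrt2s_j\,dW'_j$, for independent standard Brownian motions $W_j'$. The error in the added signal has variance at most $\alpha$. The error $\Gamma e_j$ has weighted variance at most $2s_j^2\|h_j\|^2/\alpha^2$. By (F1),

$$\Delta\le|\partial|\,T\big(\alpha+\beta^4/(\gamma\alpha^2)\big).$$

Take $\alpha=(\beta^4/\gamma)^{1/3}$. ∎

### B. Generic Bounds on the Frequency Variance

We first limit what an area can gain from the rest of the network, including any signals that other inverters send through it.

**Lemma 2 (Lower bound).** *Every $\mathcal A$-controller satisfies, for each area $a$,*

$$\mathbb E\|\omega_a\|^2\ \ge\ 2I(x_a)-\Delta_a-\mathbb E|f_a|_\beta^2 .$$

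*Proof.* Take $B$ independent of the closed loop. The pair $(y_a,B_a-f_a)$ is the Brownian motion $(\eta W_a,B_a)$ plus an adapted drift. Apply (F3) conditionally on $(P,\xi)$. The mean relative entropy of its conditional law with respect to the driftless law is at most

$$\tfrac12\mathbb E\big(\|\omega_a\|^2+|f_a|_\beta^2\big).\tag{5}$$

Consider the map

$$\Psi_\xi(y,b)=y-\textstyle\int HQ_a(y,\xi)+\int\Gamma b,$$

set to zero wherever it is undefined. By (4),

$$\Psi_\xi(y_a,B_a-f_a)=\textstyle\int(x_a+\Gamma B_a)+\eta W_a=:Y .$$

Both the control and the coupling have cancelled.

The image of the driftless law under $\Psi_\xi$ does not depend on $P$. Mutual information is the least mean relative entropy to such a reference law. Since $\xi$ is independent of $(P,Y)$, data processing shows that the mutual information $I(x_a;Y)$ is at most (5). On the other hand, the chain rule gives

$$I(x_a;Y)=I(x_a+\Gamma B_a)-I(\Gamma B_a)\ge I(x_a)-\Delta_a/2 .\qquad∎$$

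For the upper bound we approximate the disturbance law by a finite one. Define

$$D(z\|\Pi)=\tfrac12\mathbb E\|z\|^2-\mathbb E\ln Z_\Pi\big(\textstyle\int z+\eta W\big).$$

This is the mean relative entropy between the observation law given $z$ and the observation law under $\Pi$. In particular, $D(z\|\Pi)\ge I(z)$, with equality when $\Pi$ is the law of $z$. The next estimate is related to the continuity bounds in [16].

**Lemma 3 (Approximate priors).** *Let $(z,z')$ have finite mean energy and be independent of $W$, and let $\Pi$ be the law of $z'$. Then*

$$D(z\|\Pi)\le I(z')+\big(\mathbb E\|z'\|^2\,\mathbb E\|z-z'\|^2\big)^{1/2}+\tfrac12\mathbb E\|z-z'\|^2 .$$

*Proof.* Put $e=z-z'$, $r'=\int z'+\eta W$, and $\bar z=\mathbb E[z'\mid r']$. Jensen's inequality under the posterior gives $\ln Z_\Pi(r'+\int e)\ge\ln Z_\Pi(r')+\langle\bar z,e\rangle$. Hence

$$D(z\|\Pi)\le I(z')+\mathbb E\langle z'-\bar z,e\rangle+\tfrac12\mathbb E\|e\|^2 .$$

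Use Cauchy–Schwarz and $\mathbb E\|z'-\bar z\|^2\le\mathbb E\|z'\|^2$. ∎

Applying the lemma in both directions shows that $I$ is continuous in mean square. Call a prior *simple* if it is supported on finitely many continuous piecewise linear paths starting at zero. Signals with simple laws are dense in mean square, so

$$\inf_{\Pi\text{ simple}}D(z\|\Pi)=I(z).\tag{6}$$

**Inverter Dynamics 1 (Mixture control).** *Given a simple prior $\Pi_a$, area $a$ forms $r=y_a-\int v_a$. It computes the causal posterior mean $\hat z$ as if $r$ were an observation of $x'+\Gamma B_a$, with $x'\sim\Pi_a$ independent of $B_a$. It applies $v_a=-\hat z$, that is, $Q_a=-H^{-1}\hat z$.*

This is a finite bank of Kalman filters, as in [17]. To check that it is a causal functional of $y_a$, let $\mathcal K$ be the Kalman–Bucy filter for $\Gamma B_a$. For each atom $x^l$ of $\Pi_a$, define the deterministic signal $c^l=x^l-\mathcal K[\int x^l]$. Then

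$$\hat z=\mathcal K[r]+\sum_l\pi_lc^l,\qquad \pi_l(t)\propto\Pi_a(\{x^l\})\,L_\iota(c^l)\big|_{[0,t]},$$

where $\iota=y_a+\int\sum_l\pi_lc^l$ is the innovation of $\mathcal K$.

The Kalman state and the unnormalized log-weights therefore solve globally Lipschitz equations driven additively by $y_a$. The closed loop has a unique strong solution, and its cost is finite.

**Lemma 4 (Upper bound).** *When every area uses mixture control,*

$$\mathbb E\|\omega_a\|^2\ \le\ 2D(x_a\|\Pi_a)+\Delta_a+\mathbb E|f_a|_\beta^2 .$$

*Proof.* We omit the area index except on $\Delta_a$. Put $g=\Gamma f$ and $r^0=\int x+\eta W$, so that $r=r^0+\int g$ and $\omega=x+g-\hat z$. By (3), the likelihood of the controller's model is

$$Z(r)=\mathbb E_B\big[L_r(\Gamma B)\,Z_\Pi\big(r-\textstyle\int\Gamma B\big)\big].$$

The law of $r$ is absolutely continuous with respect to that of $\eta W$, so (F2) gives

$$\mathbb E\ln Z(r)=\tfrac12\mathbb E\|x+g\|^2-\tfrac12\mathbb E\|\omega\|^2.\tag{7}$$

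Now fix a closed-loop trajectory, and with it $f$. Shift the integration variable $B$ by $f$. The Cameron–Martin formula and (3) yield

$$Z(r)=L_r(g)\,e^{-|f|_\beta^2/2}\;\mathbb E_B\Big[e^{-\|\Gamma B\|^2/2}\,e^{A(B)}Z_\Pi\big(r^0-\textstyle\int\Gamma B\big)\Big],$$

where $A(B)=\langle\Gamma B,dr^0\rangle-\sum_is_i^{-2}\int_0^T\dot f_i\,dB_i$ is odd in $B$.

Average the integrand over $B$ and $-B$. With $G=\int\Gamma B$, log-convexity gives

$$\tfrac12\big[e^{A}Z_\Pi(r^0-G)+e^{-A}Z_\Pi(r^0+G)\big]\ge\big[Z_\Pi(r^0-G)Z_\Pi(r^0+G)\big]^{1/2}\ge Z_\Pi(r^0).$$

By (F4), we obtain the pathwise inequality

$$\ln Z(r)\ \ge\ \ln L_r(g)+\ln Z_\Pi(r^0)-\tfrac12|f|_\beta^2-\tfrac12\Delta_a.\tag{8}$$

Since $g$ is adapted, $\mathbb E\ln L_r(g)=\frac12\mathbb E\|x+g\|^2-\frac12\mathbb E\|x\|^2$. Take expectations in (8) and compare with (7). ∎

When $\Pi$ is a point mass, (8) is a continuous-time form of the Gaussian process regret bound in [18]. Because (8) holds path by path, $f$ may depend on the noise and on the actions of every other area.

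### C. Optimal Frequency Variance

The two bounds have the same error terms, which gives the main result.

**Theorem 1 (Optimal variance and information).** *Let Assumption 1 hold. For every partition $\mathcal A$, either applicable splitting, and every $\beta>\Omega$,*

$$\big|J^\star(\mathcal A)-\mathcal I(\mathcal A)\big|\ \le\ \Delta+\varepsilon J^\star(\mathcal A).\tag{9}$$

*In particular, suppose that $\mathcal I(\mathcal A)>n\Omega T$ for the bus splitting, and put $\rho=(n\Omega T/\mathcal I(\mathcal A))^{4/5}$. Then*

$$\frac{1-\sqrt2\rho}{1+\rho}\ \le\ \frac{J^\star(\mathcal A)}{\mathcal I(\mathcal A)}\ \le\ \frac{1+\sqrt2\rho}{1-\rho}.\tag{10}$$

*Proof.* Sum Lemma 2 over the areas and apply Lemma 1. Every controller satisfies $(1+\varepsilon)J\ge\mathcal I-\Delta$. Summing Lemma 4 shows that mixture control satisfies

$$(1-\varepsilon)J\le2\sum_aD(x_a\|\Pi_a)+\Delta.\tag{11}$$

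Together with (6), these prove (9). For (10), take $\beta=\Omega\rho^{-1/4}$. Then $\varepsilon=\rho$ and $\Delta\le\sqrt2\rho\,\mathcal I$. ∎

In (10), $\mathcal I$ is computed from isolated, uncontrolled machines. The topology, turbines, and nonlinearities enter only through $\Omega$. The estimate is informative when the information rate per bus, $\mathcal I/(nT)$, is large compared with $\Omega$.

**Corollary 1 (Value of communication).** *Use the bus splitting, and let $\mathcal C$ be the relative entropy between the joint law of the signals $\int x_i+\eta_iW_i$ and the product of their marginals. Then*

$$\big|J^\star_{\rm dec}-J^\star_{\rm cen}-2\mathcal C\big|\le2\sqrt2\,n\beta T+2\varepsilon J^\star_{\rm dec}.$$

*Suppose further that $P_i=\sigma_iW_{\mathrm p,i}+P_i'$, with $\sigma_i>0$ and all $2n$ terms independent. If all inertias are multiplied by $\mu\to0$ and the other data stay fixed, then*

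$$J^\star_{\rm dec}/J^\star_{\rm cen}=1+O(\mu^{2/5}).$$

*Proof.* The observations are conditionally independent given $x$, so $\sum_iI(x_i)-I(x)=\mathcal C$. Apply (9) twice and use $J^\star_{\rm cen}\le J^\star_{\rm dec}$.

Under independence, $\mathcal I$ is the same for all partitions and is at least its value for $P'=0$. By (F1), that value is $\sum_i\int_0^Tp_i\,dt$, where

$$\dot p_i=\frac{\sigma_i^2}{m_i^2\eta_i^2}-\frac{2d_i}{m_i}p_i-p_i^2,\qquad p_i(0)=0 .$$

In the time variable $t/m_i$, the function $m_ip_i$ solves an equation independent of $m_i$ and increases to

$$\nu_i^\star=\sqrt{d_i^2+\sigma_i^2/\eta_i^2}-d_i.$$

Thus $\mathcal I\ge(1-o(1))T\sum_i\nu_i^\star/m_i$, which has order $\mu^{-1}$. Since $\Omega$ has order $\mu^{-1/2}$, (10) applies with $\rho=O(\mu^{2/5})$. ∎

**Remark 2 (The iDroop gain).** The number $\nu_i^\star$ is the variance-optimal iDroop gain of [1]. The proof identifies $\nu_i^\star/(2m_i)$ as the rate at which the sensor acquires information about white power fluctuations.

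The block splitting removes the need for a separation of time scales, because its additive error counts only boundary buses.

**Corollary 2 (Areas of bounded size).** *Consider linear networks on planar graphs of bounded degree. Let $m_i,d_i,\eta_i$ lie in a fixed compact subset of $(0,\infty)$, and let $b_{ij}$ and $r_{\mathrm t,i}^{-1}/\tau_i$ be bounded. For each integer $k\ge1$ there is a partition $\mathcal A$ into areas of at most $k$ buses such that*

$$J^\star(\mathcal A)\le J^\star_{\rm cen}+Ck^{-3/8}\big(J^\star_{\rm cen}+nT\big)$$

*for all $T$ and all disturbances satisfying Assumption 1 that are independent across buses. The constant $C$ depends only on the degree and parameter bounds.*

*Proof.* By the planar separator theorem [19], deleting $O(n/\sqrt k)$ vertices leaves components of at most $k$ vertices. Use these components and the deleted singletons as both areas and blocks. Then $|\partial|=O(n/\sqrt k)$, while $\Omega$ and $1/\gamma$ are bounded.

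Choose $\beta$ so that $\varepsilon=k^{-3/8}/2$. Lemma 1 gives $\Delta=O(nTk^{-3/8})$. The same splitting applies to centralized control, with the same $\mathcal I$ by independence. Hence (9) gives $(1-\varepsilon)J^\star(\mathcal A)\le(1+\varepsilon)J^\star_{\rm cen}+2\Delta$. ∎

### D. Unknown Disturbance Statistics

Inequality (11) holds for any simple prior. We can therefore borrow the mixture construction of universal coding [20].

**Theorem 2 (Universal local control).** *There is a deterministic local controller on $[0,\infty)$, depending only on $m_i,d_i,\eta_i$, and $\beta$, with the following property. Install it at every bus of any network with $\Omega<\beta$. Suppose that each $P_i$ is measurable and has stationary increments, with $P_i(0)=0$ and $\sup_{t\le1}\mathbb EP_i(t)^2<\infty$, and that $P$ is independent of $W$. Then*

$$\limsup_{T\to\infty}\frac JT\ \le\ \frac{1+\varepsilon}{1-\varepsilon}\,\liminf_{T\to\infty}\frac{J^\star_{\rm dec}}T+\frac{2\sqrt2\,n\beta}{1-\varepsilon}.$$

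*If the $P_i$ are independent, $J^\star_{\rm dec}$ can be replaced by $J^\star_{\rm cen}$.*

*Proof.* Enumerate all pairs $(\ell_k,\Pi^k)$, where $\ell_k$ is a positive integer and $\Pi^k$ is a simple prior on $[0,\ell_k]$ with rational data whose paths also end at zero. Model $k$ is zero until time $k$ and then consists of independent blocks drawn from $\Pi^k$. Let $\Pi$ give model $k$ weight $2^{-k}$. Its restriction to any finite horizon is simple, so it defines a mixture controller on $[0,\infty)$ for the bus splitting.

Fix a bus and omit its index. With $\lambda=d/m$,

$$mx(t)=e^{-\lambda t}P(t)+\lambda\int_0^te^{-\lambda(t-\tau)}\big(P(t)-P(\tau)\big)d\tau .$$

Stationarity of the increments gives $\mathbb E|P(t)-P(\tau)|^2\le C(1+t-\tau)^2$. Hence $\sup_t\mathbb Ex(t)^2<\infty$.

Write $I_\ell$ for $I(x)$ on $[0,\ell]$. For any integer $\ell\ge1$, density and continuity of $I$ give a model $k$ with $\ell_k=\ell$ and a coupling of $x'\sim\Pi^k$ with $x|_{[0,\ell]}$ such that

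$$\mathbb E\|x-x'\|^2\le1,\qquad I(x')\le I_\ell+1.$$

Any block $x(t+\cdot)$ is a copy in law of $x|_{[0,\ell]}$ plus $x(t)e^{-\lambda\,\cdot}$. The mean energy of the latter is bounded uniformly in $t$ and $\ell$. Lemma 3 therefore bounds the divergence of each block from $\Pi^k$ by $I_\ell+C\sqrt\ell$.

At the horizon $T=k+M\ell$, the likelihood $Z_\Pi$ is at least $2^{-k}$ times the product of the $M$ block likelihoods. Thus

$$D(x\|\Pi)\le k\ln2+Ck+M\big(I_\ell+C\sqrt\ell\big).$$

Both $D(x\|\Pi)$ and $I_T$ are nondecreasing in $T$. Let $M\to\infty$, and then let $\ell\to\infty$ along a minimizing sequence. We obtain

$$\limsup_{T\to\infty}D(x\|\Pi)/T\le\liminf_{T\to\infty}I_T/T.$$

Sum over buses in (11), and use $\mathcal I\le(1+\varepsilon)J^\star+\sqrt2n\beta T$ from (9). Under independence, $\mathcal I$ is the same for centralized and decentralized control. ∎

The filter bank grows with time, and no convergence rate is claimed.

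## IV. The Need for Nonlinear Control

We now combine contingencies with noise. In this section and the next, the network, $\sigma$, and $T$ are fixed while $U\to\infty$. Constants $c,C>0$ do not depend on $U$.

### A. Frequency Variance

**Assumption 2 (Random contingencies).** *Let*

$$P_i(t)=\sigma_iW_{\mathrm p,i}(t)+U\chi_i(t-t_i)_+,$$

*where $t_i$ is uniform on $[0,T/2]$. With probability $\alpha_i$, the variable $\chi_i$ is uniform on $[-1,1]$, and otherwise it is zero. All these variables and processes are independent, and $\sum_i\alpha_i>0$.*

**Theorem 3 (Cost of a contingency).** *Under Assumption 2, for every network and every partition,*

$$J^\star(\mathcal A)=4\Big(\sum_i\alpha_i\Big)\ln U+O\big((\ln U)^{1/5}\big).$$

*On a linear network, every linear controller, even a centralized one, has $J\ge c\sqrt U$ for large $U$.*

*Proof.* By (10) and independence, the first claim follows from $I(x_i)=2\alpha_i\ln U+O(1)$. The white component changes $I(x_i)$ by $O(1)$, so it suffices to treat

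$$z(t)=\frac{U\chi_i}{d_i}\Big(1-e^{-\lambda(t-t_i)_+}\Big),\qquad\lambda=d_i/m_i .$$

We count parameters as in [21]. When a contingency occurs, round $(\chi_i,t_i)$ to a grid of mesh $1/U$. The resulting signal $z'$ has entropy at most $2\alpha_i\ln U+O(1)$, and $\|z-z'\|=O(1)$. By the chain rule, $I(z)$ is at most this entropy plus $\frac12\mathbb E\|z-z'\|^2$. This is the upper bound.

For the lower bound, condition on the occurrence of a contingency. On $[T/2,T]$,

$$z(t)=U(A_1-A_2e^{-\lambda t}),\qquad (A_1,A_2)=(\chi_i/d_i)\,(1,e^{\lambda t_i}).$$

This pair has finite differential entropy, because $\mathbb E|\ln|\chi_i||<\infty$ under the conditioning. Projecting the observation onto $1$ and $e^{-\lambda t}$ gives $U(A_1,A_2)$ plus fixed nondegenerate Gaussian noise. The conditional information is therefore at least $2\ln U-O(1)$, as required.

The cost of a linear controller depends on $P$ only through its covariance. We may thus replace the contingency power by a Brownian motion with variance $2\alpha_iU^2t/(3T)$, stopped at $T/2$.

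Take a bus with $\alpha_i>0$. On $[0,T/2]$, the new $z$ is the image of white noise under a constant multiple of $U(\mathrm{Id}+\lambda\mathcal J)^{-1}\mathcal J^2$, where $\mathcal J$ denotes integration. The $k$th singular value of $\mathcal J^2$ is at least $ck^{-2}$, as one sees by testing on the second derivatives of $k$ disjoint smooth bumps. Hence at least $c\sqrt U$ covariance eigenvalues exceed one. By (F4), $\mathcal I\ge c\sqrt U$, and (9) with fixed $\beta$ completes the proof. ∎

To leading order, each contingency costs $4\ln U$ under optimal control, whatever the inertia and topology.

### B. Nadir

A controller that stays quiet under ambient noise must wait for evidence before it reacts. We quantify this with the change-of-measure method of quickest detection [22]. Define

$$N_j^\star(U)=\Big(\frac{4\eta_j^2\,U\ln U}{m_j}\Big)^{1/3},\qquad h_j=\frac{m_jN_j^\star(U)}U .$$

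**Theorem 4 (Nadir limit).** *Fix $V<\infty$. In scenario (2), uniformly over all controllers with $J_0\le V$,*

$$N_j(U)\ge(1-o(1))\,N_j^\star(U)\qquad\text{for every bus }j.$$

*On a linear network, every linear controller with $J_0\le V$ has $N_j(U)\ge cU$, where $c$ depends on $V$ but not on the controller.*

*Proof.* Write $\mathbb P_0$ for the law with $u=0$. Choose $t\in[T/2,T]$ such that $\mathbb E_0\omega_j(t)^2\le V':=2V\eta_j^2/T$. Let $\mathbb P_1$ be the law with a step of size $U$ at bus $j$ at time $t_0=t-h$, where $h<T/2$. Put $a=U/m_j$.

Given $(y,\xi,W_{\rm p})$, let $\omega^0$ and $\omega^1$ be the frequencies that (1) produces from $Q(y,\xi)$ without and with the step. The control cancels in $\zeta=\omega^1-\omega^0$, which vanishes before $t_0$. Gronwall's inequality gives

$$|\zeta(t_0+\tau)-a\tau\mathbf e_j|\le Ca\tau^2,\qquad0\le\tau\le h,$$

where $\mathbf e_j$ is the $j$th coordinate vector. Therefore, on $[0,t]$,

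$$\tfrac12\|\zeta\|^2\le\Lambda:=(1+Ch)\frac{a^2h^3}{6\eta_j^2}.$$

Under $\mathbb P_1$, put $M=\sum_i\eta_i^{-1}\int_0^t\zeta_i\,dW_i$. Tilting by $\exp(-M-\frac12\|\zeta\|^2)$ changes the drift of $y$ from $\omega^1$ to $\omega^0$. Solutions with square-integrable drift are unique in law [14, Ch. 7], so the tilted law of $(y,\xi,W_{\rm p})$ up to time $t$ is $\mathbb P_0$. Since $\mathbb E_1M^2\le2\Lambda$, every event $E$ determined by these variables satisfies

$$\mathbb P_1(E)\le e^{(1+\vartheta)\Lambda}\,\mathbb P_0(E)+\frac2{\vartheta^2\Lambda},\qquad0<\vartheta<1.\tag{12}$$

Take $h=(1-\vartheta)h_j$ and $E=\{|\omega_j^0(t)|\ge\vartheta ah\}$. Then

$$\Lambda=(1+o(1))(1-\vartheta)^3\,\tfrac23\ln U,\qquad \mathbb P_0(E)\le\frac{V'}{(\vartheta ah)^2}=O(U^{-2/3}).$$

Since $(1+\vartheta)(1-\vartheta)^3<1$, (12) gives $\mathbb P_1(E)\to0$. Outside $E$,

$$|\omega_j^1(t)|\ge(1-\vartheta-Ch)(1-\vartheta)N_j^\star(U).$$

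As $\vartheta$ is arbitrary, the first claim follows.

In the linear case, $\zeta$ is deterministic. Under $\mathbb P_1$, the signal $\omega^0$ is the ambient closed-loop response to the shifted noise $W+\int\zeta/\eta$. The Wiener kernel of $\omega_j^0(t)$ has squared norm at most $V'$, so $|\mathbb E_1\omega_j^0(t)|\le\sqrt{2V'\Lambda}$. Thus

$$\mathbb E_1\omega_j^1(t)\ge ah\big(1-Ch-C\sqrt{V'h}\big).$$

A sufficiently small fixed $h$ proves the second claim. ∎

## V. iDroop with a Deadband Correction

A local addition to any iDroop tuning attains the limit of Theorem 4. Recall from [1] that iDroop has transfer function

$$\hat c_i(s)=-\frac{\nu_is+\delta_ir_{\mathrm r,i}^{-1}}{s+\delta_i},\qquad\nu_i,\delta_i,r_{\mathrm r,i}>0 .$$

Write $Q_i^{\rm iD}[y]$ for the energy it injects when driven by the measurement $dy$.

**Inverter Dynamics 2 (Deadband iDroop).** *Let $R_i=\frac23N_i^\star(U)$, and set all signals to zero at negative times. Inverter $i$ computes*

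$$
\begin{gathered}
y_i^+=y_i+{\textstyle\int} e_i,\qquad S_i(t)=\frac2{h_i}\int_{t-h_i}^t\Big(1-\frac{t-\tau}{h_i}\Big)dy_i^+(\tau),\\
e_i=\operatorname{sign}(S_i)\,(|S_i|-R_i)_+,\qquad Q_i=Q_i^{\rm iD}[y_i^+]-m_ie_i .
\end{gathered}
$$

These are Lipschitz Volterra equations, so the controller and the closed loop are well posed, with finite moments. The window is a one-sided version of the triangular kernel used in sharp estimation of Lipschitz functions [23].

**Theorem 5 (Optimal Nadir with unchanged ambient variance).** *Fix any network and any iDroop tuning. In scenario (2), as $U\to\infty$, deadband iDroop satisfies*

$$N_i(U)=(1+o(1))\,N_i^\star(U)\qquad\text{at every bus }i,$$

*and its ambient variance converges to that of the original iDroop controller.*

*Proof.* Put $w_i=\omega_i+e_i$ and $F_i=-d_i\omega_i+q_{\mathrm t,i}-p_{\mathrm e,i}$. Then $dy_i^+=w_idt+\eta_idW_i$, and (1) becomes

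$$w_i=k_i*\big(u_i\mathbf 1_{t\ge t_0}+F_i\big)+w_i^{\rm n}.\tag{13}$$

Here $k_i$ is the impulse response of $1/(m_is-\hat c_i(s))$, and $w_i^{\rm n}$ is a Gaussian process of bounded variance that does not depend on $U$. Since $-\hat c_i$ is passive, the kinetic energy after an impulse cannot exceed its initial value. Hence $|k_i|\le1/m_i$.

The window has mass one and first moment $h_i/3$. Write $S_i=\bar w_i+n_i$, where $\bar w_i$ is the window average of $w_i$. The noise $n_i$ is centered Gaussian with variance at most

$$\varsigma_i^2=\frac{4\eta_i^2}{3h_i},\qquad\text{and}\qquad R_i=z\varsigma_i\quad\text{with}\quad z^2=\tfrac43\ln U .$$

*1) Nadir.* Fix $u$ and $t_0$, and let $N<\infty$ be the largest rms frequency over all buses and times. The step term in (13) has slope at most $U/m_i$. The derivative of $k_i*F_i$ has rms at most $CN$. Since $|S_i-e_i|\le R_i$,

$$|\omega_i|\le|w_i-\bar w_i|+|n_i|+R_i.$$

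Taking rms values gives

$$(\mathbb E\,\omega_i(t)^2)^{1/2}\le\frac{Uh_i}{3m_i}+Ch_iN+C+\frac{R_i}z+R_i=(1+o(1))N_i^\star(U)+Ch_iN,$$

uniformly in $t,u,t_0$. Maximizing over $i$ and $t$ and using $h_i\to0$ shows that $N=O((U\ln U)^{1/3})$. The last term is therefore negligible.

*2) Ambient variance.* Let $u=0$. A superscript $\mathrm b$ denotes the original iDroop loop driven by the same noises, in which $w^{\rm b}=\omega^{\rm b}$ has bounded fourth moments. We have

$$(|S_i^{\rm b}|-R_i)_+\le\big(|n_i|-\varsigma_i(z-1/z)\big)_++\big(|\bar w_i^{\rm b}|-\varsigma_i/z\big)_+ .$$

A standard normal variable $X$ satisfies $\mathbb E(|X|-b)_+^2\le e^{-b^2/2}$ for $b\ge0$. The first term on the right thus has mean square at most $C\varsigma_i^2U^{-2/3}=O((\ln U)^{-1/3})$. The second has mean square at most $Cz^2/\varsigma_i^2$. Both tend to zero uniformly in time.

Let $E(t)$ be the largest rms value of $w_i-w_i^{\rm b}$ over all buses and times up to $t$. The deadband is 1-Lipschitz and the window is an average, so $e_i(t)$ has rms at most $E(t)+o(1)$. Hence $\omega_i(t)-\omega_i^{\rm b}(t)$ has rms at most $2E(t)+o(1)$.

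Subtract the two versions of (13) and use the Lipschitz bounds in (1). This gives

$$E(t)\le C\int_0^tE(\tau)\,d\tau+o(1).$$

By Gronwall's inequality, $\omega\to\omega^{\rm b}$ in mean square, uniformly on $[0,T]$. Thus $J_0$ converges to its iDroop value. In particular it is bounded, and Theorem 4 supplies the matching lower bound on the Nadir. ∎

## VI. Conclusions

With an unrestricted inverter at every bus, the optimal weighted frequency variance is determined by what the sensors must learn about the disturbance, up to an explicit error for the network coupling. This holds for arbitrary finite-energy disturbance laws and for any partition into areas. When the information rate dominates the electromechanical frequency, local control is nearly optimal for independent disturbances, and in the stationary case it needs no statistical model.

For large contingencies on a fixed horizon, the optimal variance grows logarithmically and the optimal rms Nadir follows a cube-root law. Linear control of a linear network achieves neither. The Nadir limit depends on inertia and noise only through $\eta^2/m$, so halving the sensor noise amplitude has the same effect as quadrupling the inertia.

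The two limits are attained here by different controllers. Attaining both at once, and doing so under power limits or a prescribed steady-state effort share, remains open.

## References

[1] Y. Jiang, R. Pates, and E. Mallada, "Dynamic droop control in low-inertia power systems," arXiv:1908.10983, 2019.

[2] B. Schäfer, C. Beck, K. Aihara, D. Witthaut, and M. Timme, "Non-Gaussian power grid frequency fluctuations characterized by Lévy-stable and superstatistics," *Nature Energy*, vol. 3, 2018.

[3] E. Tegling and H. Sandberg, "Noise-induced limitations to the scalability of distributed integral control," arXiv:1802.03187, 2018.

[4] J. Lindberg and R. Pates, "Fundamental limitations on the control of lossless systems," *IEEE Control Systems Letters*, vol. 7, 2023.

[5] X. Peng, Z. Sun, Z. Li, and F. Liu, "Performance limits and tradeoffs of power systems synchronization recovery in complex-frequency representation," arXiv:2610.02719, 2026.

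[6] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[7] T. T. Kadota, M. Zakai, and J. Ziv, "Mutual information of the white Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[8] T. Weissman, "The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[9] N. Wan, D. Li, and N. Hovakimyan, "An information-theoretic analysis of continuous-time control and filtering limitations by the I-MMSE relationships," arXiv:2201.00995, 2022.

[10] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[11] S. Y. Park and A. Sahai, "An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem: Part I, fast dynamics," arXiv:1308.5044, 2013.

[12] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

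[13] J. Jackson and D. Lacker, "Approximately optimal distributed stochastic controls beyond the mean field setting," arXiv:2301.02901, 2023.

[14] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I, II*, 2nd ed. Springer, 2001.

[15] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[16] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[17] D. T. Magill, "Optimal adaptive estimation of sampled stochastic processes," *IEEE Trans. Autom. Control*, vol. 10, 1965.

[18] S. M. Kakade, M. W. Seeger, and D. P. Foster, "Worst-case bounds for Gaussian process models," in *Advances in Neural Information Processing Systems*, 2005.

[19] R. J. Lipton and R. E. Tarjan, "Applications of a planar separator theorem," *SIAM J. Comput.*, vol. 9, 1980.

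[20] L. D. Davisson, "Universal noiseless coding," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[21] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[22] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[23] D. L. Donoho, "Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery," *Probab. Theory Related Fields*, vol. 99, 1994.
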